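# The Choice of Weight Matrix in Convex Relaxations of Reduced Rank Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient matrix $A$ of a kernel predictor has the same rank as $AQ$ for every invertible $Q$, so each $Q$ gives a nuclear norm relaxation of reduced rank kernel ridge regression. We ask which of these relaxations is statistically optimal. For Matérn kernels with Gram matrix $K$, we find the risk up to constants for $Q=K$, $K^{1/2}$ and $I$, uniformly in the sample size, number of responses, rank and signal norm. Each choice can miss the minimax rate by a polynomial factor, and no other convex function of the singular values does better. We then prove that every $Q$ chosen from the design alone loses a polynomial factor. The loss disappears when $Q$ is tied to the ridge parameter $\lambda$ through $Q=(K^2+n\lambda K)^{1/2}$.

## 1 Introduction

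Low rank is a standard way to share information among the responses of a regression, and the nuclear norm is its standard convex surrogate. For linear models, rank penalties are analyzed by Bunea et al. (2011) and Giraud (2011). Nuclear norm penalties are analyzed under well conditioned designs by Negahban and Wainwright (2011), Rohde and Tsybakov (2011) and Boursier et al. (2022).

For nonlinear responses, Mukherjee and Zhu (2011) add a rank constraint to kernel ridge regression. Wang and Zhou (2020) give a convergence rate for that estimator. They also observe that $\operatorname{rank}(A)=\operatorname{rank}(AQ)$ for every invertible $Q$, and relax the rank to $\|AQ\|_*$. They recommend the Gram matrix $Q=K$ and leave the consistency of the resulting predictor open.

Their observation puts several methods in one family. The choice $Q=K$ penalizes the fitted values, as in Foygel et al. (2012) and Chen et al. (2013). The choice $Q=K^{1/2}$ is the trace norm of multi-task feature learning (Argyriou et al., 2008), and $Q=I$ penalizes the coefficients. All of them relax the same constraint. *Does the choice of $Q$ change the convergence rate, and is any choice optimal?*

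We know of no result that answers this. Maurer and Pontil (2013) and Yousefi et al. (2018) give upper bounds for the trace norm in Hilbert spaces. Bellec (2018) bounds the error of a given seminorm penalty from below through a "large signal bias" and a "noise barrier". Our lower bounds use the same tension, but must control the ridge term and a whole class of penalties at once. Negative results of similar spirit are known for sums of norms (Oymak et al., 2015) and for the preconditioned Lasso (Kelner et al., 2021).

We give a three-part answer. Theorem 1 finds matching upper and lower bounds for powers of $K$. With $p$ responses of rank $r$ and smoothness $\nu$ in dimension $d$, the recommended $Q=K$ behaves as if the rank were $r(p/r)^{d/(4\nu)}$. Theorem 2 shows that no matrix depending only on the design is optimal, even if it does not commute with $K$. Theorem 3 gives a relaxation that is optimal.

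## 2 Background and methodology

### 2.1 The model and its minimax rate

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\Psi$ be the Matérn kernel whose reproducing kernel Hilbert space $\mathcal N$ is $H^\nu(\Omega)$, and put $s=\nu/d>1/2$. For $F=(f_1,\dots,f_p)^T$, squared norms are summed over components. For $1\le r\le p$, define
$$\mathcal A_r(R)=\{F:\ \dim\operatorname{span}\{f_1,\dots,f_p\}\le r,\ \|F\|_{\mathcal N}\le R\}.$$
We observe $Y\in\mathbb R^{n\times p}$ with entries $f_k(x_j)+\epsilon_{jk}$. The following assumption is in force throughout.

**Assumption 1.** The $\epsilon_{jk}$ are independent centered Gaussian variables with variance $\sigma^2$. The design is quasi-uniform: every point of $\Omega$ is within $C_0n^{-1/d}$ of a design point, and design points are at least $n^{-1/d}/C_0$ apart.

Constants in $\lesssim$ and $\asymp$ depend only on $\Omega$, $\Psi$, $C_0$ and the power $\alpha$ below. They never depend on $n,p,r,R,\sigma$.

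Rates are expressed through a cutoff $N$, and we always write $q=\min(r,N)$. For a function $V$ on $\{1,\dots,n\}$, set $V(0)=0$ and
$$\mathcal R(V)=\min_{0\le N\le n}\Big\{R^2(N+1)^{-2s}+\frac{\sigma^2}{n}V(N)\Big\}.$$
The *risk* of an estimator is $\sup_{F\in\mathcal A_r(R)}\mathbb E\|\hat F-F\|_{L_2(\Omega)}^2$, and $\mathcal E_*$ is the minimax risk. The next result is the usual parameter count of reduced rank regression, applied to $N$ basis functions. It serves only as a benchmark.

**Proposition 1.** $\mathcal E_*\asymp\mathcal R(V_*)$, where $V_*(N)=qN+qp$.

### 2.2 Weighted relaxations

Let $K=(\Psi(x_j-x_k))_{jk}$, and write $K/n=O\operatorname{diag}(\mu_k)O^T$ with $O$ orthogonal and $\mu_1\ge\dots\ge\mu_n>0$. For invertible $Q\in\mathbb R^{n\times n}$, consider $\hat F(x)=\hat A\,(\Psi(x-x_j))_{j\le n}$, where
$$\hat A=\operatorname*{argmin}_{A\in\mathbb R^{p\times n}}\ \frac1n\|Y-KA^T\|_F^2+\lambda\operatorname{tr}(AKA^T)+J(AQ).\tag{1}$$
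Here $\lambda\ge0$, and $J$ is a *convex spectral penalty*: a proper, lower semicontinuous, convex function that depends only on singular values. Up to a rescaling of the tuning parameters, the proposal of Wang and Zhou is $J=t\|\cdot\|_*$. The class also contains every orthogonally invariant norm, the square of such a norm, and the constraint that such a norm be bounded.

Let $\mathcal E_{\rm nuc}(Q)$ be the infimum of the risk of (1) with $J=t\|\cdot\|_*$, over deterministic $\lambda,t\ge0$. Let $\mathcal E_{\rm cvx}(Q)$ be the infimum over all measurable rules that choose $\lambda$ and the whole function $J$ from the data. Then
$$\mathcal E_*\le\mathcal E_{\rm cvx}(Q)\le\mathcal E_{\rm nuc}(Q).$$

## 3 Theoretical properties

For $Q=K$, define
$$V_1(N)=q\min\{n,\ N(p/q)^{1/(4s)}\}+qp.$$
For $Q=K^\alpha$ with $\alpha<1$, put $\beta=2s(1-\alpha)$ and define
$$V_\alpha(N)=qN\,(p/q)^{1-\frac1{2\beta}}+qp\,(N/q)^{\frac{2\beta}{2\beta+1}}.$$

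**Theorem 1.** *Suppose $\alpha=1$ or $\alpha<1-d/(4\nu)$. Then, for all $n,p,r,R,\sigma$,*
$$\mathcal E_{\rm cvx}(K^\alpha)\asymp\mathcal E_{\rm nuc}(K^\alpha)\asymp\mathcal R(V_\alpha).$$
*If $p\ge n$, the same holds for every $\alpha\le1$.*

Since $1-d/(4\nu)>1/2$, the choices $K$, $K^{1/2}$ and $I$ are always covered. In particular, under Assumption 1, the predictor recommended by Wang and Zhou can be tuned to have vanishing risk exactly when $\mathcal R(V_1)\to0$.

The two terms of $V_*$ are the costs of learning the latent functions and their loadings. The choice $Q=K$ inflates the first cost, because its nuclear norm must offset noise at frequencies far above the ridge cutoff. A smaller power inflates the second, because it penalizes low frequencies too weakly to remove their noise.

**Example 1 (fixed number of responses).** Fix $p,r,R,\sigma$. For all large $n$, each risk in Table 1 has order
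$$R^{\frac{2d}{2\nu+d}}\,(\sigma^2r_{\rm eff}/n)^{\frac{2\nu}{2\nu+d}},$$
with constants free of $p$ and $r$. For comparison, the upper bound of Wang and Zhou for the unrelaxed estimator corresponds to $r_{\rm eff}=p$.

**Example 2 (many responses).** Let $r=\sigma=1$, $R^2=p$ and $p\ge n$. Then $V_\alpha(N)\asymp pN^{2\beta/(2\beta+1)}$, with $\beta=0$ when $\alpha=1$. In this regime $Q=K$ is optimal and every smaller power is not, however large $p$ is.

| Method | $r_{\rm eff}$ in Example 1 | Risk divided by $p$ in Example 2 |
|---|---|---|
| Minimax | $r$ | $n^{-1}$ |
| $Q=K$ | $r(p/r)^{d/(4\nu)}$ | $n^{-1}$ |
| $Q=K^{1/2}$ | $r(p/r)^{1-d/(2\nu)}$ | $n^{-(2\nu+d)/(2\nu+2d)}$ |
| $Q=I$ | $r(p/r)^{1-d/(4\nu)}$ | $n^{-(4\nu+d)/(4\nu+3d)}$ |

*Table 1: Orders of the risk under the best tuning.*

One may hope that a better matrix works in all regimes. Define the worst-case inefficiency of $Q$ by
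$$\Lambda(Q)=\sup_{p,r,R}\ \mathcal E_{\rm cvx}(Q)/\mathcal E_*.$$

**Theorem 2.** *For every invertible $Q\in\mathbb R^{n\times n}$,*
$$\Lambda(Q)\gtrsim n^{d/(8\nu+10d)},$$
*with a constant independent of $Q$. This remains true if the supremum is restricted to $r=1$ and $p\le n$. Moreover, $\Lambda(K)\asymp n^{d/(4\nu+3d)}$.*

Thus the best matrix chosen from the design alone loses a power of $n$, and Theorem 2 determines the exponent within a factor of three.

## 4 A minimax relaxation

Theorem 2 concerns matrices that stay fixed as the problem changes. Its obstruction disappears when $Q$ depends on $\lambda$, and is at most logarithmic when $Q$ depends on $p$.

**Theorem 3.** *(i) Let $Q=(K^2+n\lambda K)^{1/2}$ and $J=t\|\cdot\|_*$. Let $\kappa_i$ be the positive eigenvalues of $Y^TK(K+n\lambda I)^{-1}Y$, with orthonormal eigenvectors $v_i$. Then*
$$\hat A^T=(K+n\lambda I)^{-1}Y\sum_i\Big(1-\frac{nt}{2\sqrt{\kappa_i}}\Big)_+v_iv_i^T,\tag{2}$$
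*and the infimum of the risk over deterministic $\lambda,t$ is $\asymp\mathcal E_*$.*

*(ii) If $Q=O\operatorname{diag}\big(\mu_k\sqrt{p+k\log(en)}\big)O^T$, then $\mathcal E_{\rm nuc}(Q)\lesssim\log(en)\,\mathcal E_*$.*

Formula (2) is the estimator of Mukherjee and Zhu with its projection replaced by soft thresholding. The algebra combines their data augmentation with the fitted-value penalty of Chen et al. (2013). Both tuning parameters are continuous, which was the purpose of the relaxation, and no iterative solver is needed.

## 5 Discussion

The weight matrix has no effect on the rank constraint, but it determines the rate of the relaxation. In the setting of Theorem 1, replacing the nuclear norm by another convex spectral penalty gains at most a constant. Replacing $Q$ can gain a polynomial factor.

We have not determined the rate for $1-d/(4\nu)\le\alpha<1$ when $p<n$, although Example 2 already shows that these powers are not uniformly optimal. The exact exponent of $\inf_Q\Lambda(Q)$ is also open. Our upper bounds use tuning parameters that depend on $r,R,\sigma$, and we have not treated random designs or non-Gaussian errors.

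## Appendix A. Reduction to a matrix model

Let $\mathcal V=\operatorname{span}\{\Psi(\cdot-x_j)\}$ and $\|f\|_n^2=n^{-1}\sum_jf(x_j)^2$. The following standard facts are proved in Appendix C.1.

**Proposition A.1.** *We have $\mu_k\asymp k^{-2s}$ for $1\le k\le n$, and $\|g\|_{L_2}\asymp\|g\|_n$ for $g\in\mathcal V$. Also,*
$$\sup\{\|f\|_{L_2}:\ \|f\|_{\mathcal N}\le1,\ \|f\|_n=0\}\asymp n^{-s}.$$

Let $M^*=\sigma^{-1}O^T(f_k(x_j))_{jk}$, $M=\sigma^{-1}O^TKA^T$ and $\rho=nR^2/\sigma^2$. From now on, $Y$ denotes the rotated data $\sigma^{-1}O^TY$. Then $Y=M^*+Z$, where $Z$ has independent standard Gaussian entries and $M^*$ ranges over
$$\mathcal M=\Big\{M:\ \operatorname{rank}M\le r,\ \sum_k\|M_k\|^2/\mu_k\le\rho\Big\}.$$
Here $M_k$ is the $k$th row. For an index set $S$, the matrix $M_S$ keeps the rows in $S$ and sets the others to zero. We define $M_{\le m}$ and $M_{>m}$ likewise.

For every estimator with components in $\mathcal V$,
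$$\text{risk}\asymp\frac{\sigma^2}{n}\{\rho n^{-2s}+\mathcal L\},\qquad \mathcal L=\sup_{M^*\in\mathcal M}\mathbb E\|\hat M-M^*\|_F^2.\tag{A.1}$$
For the upper bound, split $F$ into its interpolant and a remainder that vanishes on the design. Both have norm at most $R$, so Proposition A.1 applies. For the lower bound, first take $F\in\mathcal V^p$. Then take the indistinguishable pair $\pm(f,0,\dots,0)$ with $\|f\|_n=0$. The lower bound extends to arbitrary estimators, with $\hat M$ defined by $L_2$ projection onto $\mathcal V^p$.

Consequently:

* To prove risk $\lesssim\mathcal R(V)$, it suffices to achieve $\mathcal L\lesssim\rho\mu_N+V(N)$ for each $1\le N\le n$. The case $N=0$ follows by taking $J=0$ and $\lambda\to\infty$.
* To prove risk $\gtrsim\mathcal R(V)$, it suffices to show $\mathcal L\gtrsim\min\{\rho\mu_N,V(N)\}$ for each $1\le N\le n$. Indeed, take the first $N$ with $V(N)\ge\rho\mu_N$ and evaluate the expression defining $\mathcal R$ at $N-1$. If there is no such $N$, evaluate it at $n$.

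Problem (1) becomes
$$\min_M\ \tfrac12\|Y-M\|_F^2+\tfrac12\sum_k(\lambda/\mu_k)\|M_k\|^2+\tilde J(WM),\tag{A.2}$$
where $W$ is any positive multiple of $(O^TK^{-1}QQ^TK^{-1}O)^{1/2}$ and $\tilde J$ is the correspondingly rescaled penalty.

Put $\gamma_k=1+\lambda/\mu_k$, $\Gamma=\operatorname{diag}(\gamma_k)$ and $\|M\|_{\Gamma^{\pm1}}=\|\Gamma^{\pm1/2}M\|_F$. The optimality condition is
$$Y=\Gamma\hat M+WG,\qquad G\in\partial\tilde J(W\hat M).\tag{A.3}$$
A matrix and any subgradient of a convex spectral penalty at that matrix have a simultaneous ordered singular value decomposition (Lewis, 1995). Thus
$$W\hat M=\sum_i\xi_iu_iv_i^T,\qquad G=\sum_ig_iu_iv_i^T,$$
where $(\xi_i)$ and $(g_i)$ are both nonnegative and nonincreasing. By (A.3), for every vector $v$,
$$\|\hat Mv\|_\Gamma^2+\sum_i\xi_ig_i\langle v,v_i\rangle^2=\langle Yv,\hat Mv\rangle.\tag{A.4}$$
If $W=\operatorname{diag}(w_k)$, then also
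$$(Yv_i)_k=(\gamma_k\xi_i/w_k+w_kg_i)(u_i)_k,\qquad\text{and hence}\qquad\gamma_k\|\hat M_k\|\le\|Y_k\|.\tag{A.5}$$

Finally, for every fixed matrix $U$ with $n$ columns,
$$\mathbb P\{\|UZ\|_{\rm op}>\|U\|_F+2\sqrt p\,\|U\|_{\rm op}\}\le e^{-p/2}.\tag{A.6}$$
This follows from Gaussian concentration and the Chevet–Gordon bound $\mathbb E\|UZ\|_{\rm op}\le\|U\|_F+\sqrt p\|U\|_{\rm op}$ (Gordon, 1985). We also use $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}$.

## Appendix B. Proofs of the main results

We need two lemmas, proved in Appendix C. The first reduces an upper bound to the behavior of the estimator on pure noise. It does not require the penalty to dominate the noise, which matters for $Q=K$.

**Lemma B.1.** *Let $1\le N\le n$, $\lambda=\mu_N$, $\tilde J=\|\cdot\|_*$, $W=\operatorname{diag}(w_k)$ and $\tau=\max_{k\le N}w_k$. Let $M^0$ solve (A.2) with data $Z$. For every event $\mathcal G$ of probability at least $1-e^{-p/2}$,*
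$$\mathcal L\lesssim\rho\mu_N+qN+q\tau^2+\mathbb E\big(\|M^0\|_F^2\,1_{\mathcal G}\big).$$

**Lemma B.2.** *Let $W$ be positive definite with eigenvalues $w_1\le\dots\le w_n$. Let $1\le j\le n/2$, $1\le k\le n$, $20\le p\le n$, $a^2\ge n$, $r=1$ and $\rho=a^2/\mu_{2j}$. There is $M^*\in\mathcal M$ such that, with probability at least $1/2$, simultaneously for all $\lambda$ and $\tilde J$,*
$$\|\hat M-M^*\|_F^2+p\gtrsim\min\{a^2,\ kp(j/n)^{4s},\ (k+p)w_j^2/w_k^2\}.$$

### B.1 Proof of Theorem 3 and Proposition 1

For (2), use the original coordinates and put $B=QA^T$. Up to an additive constant, (1) equals $n^{-1}\|B-Q^{-1}KY\|_F^2+t\|B\|_*$. Its minimizer soft thresholds the singular values of $Q^{-1}KY$ at $nt/2$, which gives (2).

In the matrix model this choice has $W\propto\Gamma^{1/2}$. With $\lambda=\mu_N$,
$$\operatorname{tr}\Gamma^{-1}\le N+\sum_{k>N}\mu_k/\mu_N\lesssim N.\tag{B.1}$$
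Take $W=C\sqrt{N+p}\,\Gamma^{1/2}$ with $C$ large. By (A.6), the event $\mathcal G=\{\|W^{-1}Z\|_{\rm op}\le1\}$ has probability at least $1-e^{-p/2}$. On it, $M^0=0$ by (A.3). Lemma B.1 gives $\mathcal L\lesssim\rho\mu_N+V_*(N)$.

For part (ii), take $w_k=3\sqrt{p+k\log(en)}$. Then $\|W^{-1}\|_F+2\sqrt p\|W^{-1}\|_{\rm op}\le1$, and the same argument gives $\mathcal L\lesssim\rho\mu_N+q\{p+N\log(en)\}$.

It remains to prove the minimax lower bound. In the first $N$ rows, take an $N\times q$ or a $q\times p$ block, whichever is larger, and let $h$ be its number of entries. Fill it with independent signs times $\delta$, where $\delta^2=\min(1,\rho\mu_N/h)$. All these matrices lie in $\mathcal M$, and each entry has Bayes risk $\gtrsim\delta^2$. So every estimator has
$$\mathcal L\gtrsim\min\{\rho\mu_N,V_*(N)\}.\tag{B.2}$$
This proves both results. ∎

### B.2 Proof of Theorem 1

Fix $N$ and write $V=V_\alpha(N)$. Here $W$ is proportional to $\operatorname{diag}(\omega_k)$, where $\omega_k=(\mu_N/\mu_k)^{1-\alpha}$. We first define an auxiliary cutoff $m$.

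If $\alpha=1$, let $m=\lceil\min\{n,N(p/q)^{1/(4s)}\}\rceil$. Then $N\le m\le n$ and $V\asymp q(m+p)$.

If $\alpha<1$, then $\omega_k\asymp(k/N)^\beta$ and $V=p(m_1+m_2)$, where
$$m_1=N(q/p)^{1/(2\beta)}\le N,\qquad m_2=(qN^{2\beta})^{1/(2\beta+1)}\in[q,N].$$
Let $m=\lceil V/(8p)\rceil\asymp m_1+m_2$. Then
$$q(m+p)\omega_m^{-2}\asymp pm\{(m_1/m)^{2\beta}+(m_2/m)^{2\beta+1}\}\asymp pm\asymp V.\tag{B.3}$$
The hypothesis of the theorem says that $2\beta>1$ or $p\ge n$. In either case,
$$\sum_{k>l}\omega_k^{-2}\lesssim(l+p)\omega_l^{-2}\qquad(1\le l\le n).\tag{B.4}$$

For all the powers under consideration, $qN\le V\le2Np$.

**Upper bound for $\alpha=1$.** Take $\lambda=\mu_N$ and $W=\tau I$ with $\tau=2(\sqrt m+2\sqrt p)$. Let $\mathcal G=\{\|Z_{\le m}\|_{\rm op}\le\tau/2\}$, which has the probability required in Lemma B.1.

Apply (A.5) to $M^0$, whose singular values are $\delta_i=\xi_i/\tau$. If $\delta_i>0$, then $g_i=1$ and $(u_i)_k=(Zv_i)_k/(\gamma_k\delta_i+\tau)$. Therefore, on $\mathcal G$,
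$$1=\|u_i\|\le\tfrac12+\|\Gamma^{-1}Z_{>m}v_i\|/\delta_i.$$
Solving for $\delta_i$ and summing squares gives $\|M^0\|_F^2\le4\|\Gamma^{-1}Z_{>m}\|_F^2$. The right side vanishes if $m=n$. Otherwise its mean is $\lesssim pm(N/m)^{4s}\le qm$. Lemma B.1 gives $\mathcal L\lesssim\rho\mu_N+V$.

**Upper bound for $\alpha<1$.** Take $\lambda=\mu_N$ and $W=\tau\operatorname{diag}(\omega_k)$ with $\tau=C\sqrt{m+p}/\omega_m$. By (A.6) and (B.4), the event $\mathcal G=\{\|W^{-1}Z_{>m}\|_{\rm op}\le1\}$ has the required probability when $C$ is large.

On $\mathcal G$, the solution of (A.2) with data $Z_{>m}$ is zero. The solution map is a proximal map, hence 1-Lipschitz, so $\|M^0\|_F^2\le\|Z_{\le m}\|_F^2$. The right side has mean $mp$. Lemma B.1 and (B.3) give $\mathcal L\lesssim\rho\mu_N+V$.

**Lower bound.** Take $W=\operatorname{diag}(\omega_k)$. Let $\eta>0$ be a sufficiently small constant; the implied constants in the construction and in Steps 1–3 do not depend on it. Put $D=\min(\rho\mu_N,\eta V)$. We must show $\mathcal L\gtrsim D$.

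By (B.2), we may assume $D>V_*(N)$. With $a^2=D/q$, this and $V\le2Np$ give
$$a^2\ge N+p,\qquad V\ge q(N+p)/\eta,\qquad\min(N,p)\ge q/(2\eta).\tag{B.5}$$
Let $S=\{N-q+1,\dots,N\}$. Let the rows of $M^*$ in $S$ be orthogonal with length $a$, and let the other rows vanish. Then $M^*\in\mathcal M$.

Let $T=\{1,\dots,m\}$ if $\alpha<1$, and $T=\{N+1,\dots,m\}$ if $\alpha=1$. Write $h=|T|$. We claim that $T\cap S=\emptyset$ and
$$h\gtrsim q/\eta,\qquad\omega_m^2a^2\lesssim\eta(h+p),\qquad hp\min\{1,(N/m)^{4s}\}\gtrsim V.\tag{B.6}$$
For $\alpha<1$, this follows from $q/(8\eta)\le m\le\lceil N/4\rceil$, from $a^2\le\eta V/q$, and from (B.3). For $\alpha=1$, (B.5) forces $m\ge(N+p)/(2\eta)$. Hence $h\ge m/2$ and $V\le2qm$, while the definition of $m$ gives $p(N/m)^{4s}\gtrsim q$.

By (A.6), (B.4) and (B.5), the following hold with probability at least $1-4e^{-p/16}\ge1/2$:
$$\|Z_{\le N}\|_{\rm op}\le3a,\qquad\|Z_T\|_{\rm op}^2\le5(h+p),\qquad\|Z_T\|_F^2\ge hp/2,$$
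and, if $\alpha<1$, also $\|W^{-1}Z_{>N}\|_{\rm op}\lesssim a$. On this event, suppose that some $\lambda$ and $\tilde J$ give
$$\|\hat M-M^*\|_F^2\le D/32.\tag{B.7}$$
We derive a contradiction.

*Step 1: the ridge parameter is small.* We have $\|\hat M_S\|_F\ge a\sqrt q/2$ and $\|Y_S\|_F\le4a\sqrt q$. By (A.5), $\gamma_{N-q+1}\le8$. Thus $\lambda\lesssim\mu_N$ and $\gamma_m\lesssim\max\{1,(m/N)^{2s}\}$.

*Step 2: $g_q\lesssim a$.* Let $j=\lceil q/2\rceil$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so (B.7) implies that the $j$th singular value of $\hat M_S$ is at least $3a/4$. By averaging, some $i\le j$ satisfies $\|(\hat M-M^*)v_i\|\le a/4$. For this $i$,
$$\xi_i\ge\xi_j\ge\tfrac34\,\omega_{N-q+1}\,a\gtrsim a.$$
If $\alpha<1$, then (A.4) gives
$$\xi_ig_i\le\|Y_{\le N}\|_{\rm op}\|\hat Mv_i\|+\|W^{-1}Z_{>N}\|_{\rm op}\,\xi_i\lesssim a^2+a\xi_i.$$
If $\alpha=1$, then $\hat Mv_i=\xi_iu_i$ with $\xi_i\ge3a/4$. The part of $u_i$ outside $S$ therefore has norm at most $1/3$, and (A.5) gives $g_i/2\le g_i\|(u_i)_S\|\le\|Y_Sv_i\|\le4a$. In both cases $g_q\le g_i\lesssim a$.

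*Step 3: the noise in $T$ survives.* Let $P$ project onto the orthogonal complement of $v_1,\dots,v_q$, so that $\|GP\|_{\rm op}\le g_q$. For small $\eta$, (B.5) and (B.6) give
$$\|Z_TP\|_F^2\ge hp/2-5q(h+p)\ge hp/4,$$
$$\|(WG)_TP\|_F^2\le\min(h,p)\,\omega_m^2g_q^2\lesssim\eta hp.$$
Since $Y_T=Z_T$, (A.3) yields $\|(\Gamma\hat M)_T\|_F^2\ge hp/16$. By Step 1 and (B.6),
$$\|\hat M-M^*\|_F^2\ge hp/(16\gamma_m^2)\gtrsim V.$$
Because $D\le\eta V$, this contradicts (B.7) when $\eta$ is small.

Hence, with probability at least $1/2$, the loss exceeds $D/32$ for all $\lambda$ and $\tilde J$ simultaneously. Every selection rule therefore has $\mathcal L\ge D/64$. ∎

### B.3 Proof of Theorem 2

We exhibit two eigenvalues of $W$ that must be close for one problem and far apart for another. Since $\Lambda(Q)\ge1$, we may assume that $n$ is large. Put $b=1/(2s)<1$, $L=n^{1/(8s+10)}$, and
$$j_1=\lfloor nL^{-b}\rfloor,\qquad j_2=\lfloor nL^{-(2+b)(1+b)}\rfloor.$$
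Let $w_1\le\dots\le w_n$ be the eigenvalues of $W$, and take $r=1$.

**Case 1: $w_{j_1}^2\ge Lw_{j_2}^2$.** Apply Lemma B.2 with $j=j_1$, $k=j_2$, $p=n$ and $a^2=nL$. Since $j_2\gtrsim L^8$, every selection rule has
$$\mathcal L+n\gtrsim\min\{nL,\ j_2nL^{-2},\ nL\}\gtrsim nL.$$
Here $\rho\asymp n^{2s+1}$, so Proposition 1 with $N=n$ gives $n\mathcal E_*/\sigma^2\lesssim n$.

**Case 2: $w_{j_1}^2<Lw_{j_2}^2$.** Apply Lemma B.2 with $j=j_2$, $k=j_1$, $p=\lfloor nL^{-2-b}\rfloor$ and $a^2=n$. We have $j_1/L\asymp pL$ and
$$j_1(j_2/n)^{4s}\asymp nL^{-(8s+6+3b)}\ge L.$$
Thus $\mathcal L+p\gtrsim pL$. Here $\rho\asymp nj_2^{2s}\asymp p^{2s+1}$, so Proposition 1 with $N=p$ gives $n\mathcal E_*/\sigma^2\lesssim p$.

In both cases $\Lambda(Q)\gtrsim L$.

For $Q=K$, redefine $L=n^{1/(4s+3)}$, so that $(n/L)^{1/(4s)}=L^{1+b}$. Let $N$ attain $\mathcal R(V_*)$; the case $N=0$ is trivial. If $p\ge n/L$, then $V_1(N)\le2LV_*(N)$. Otherwise $N'=\lfloor NL^{-b}\rfloor$ satisfies
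$$(N'+1)^{-2s}\lesssim L(N+1)^{-2s},\qquad V_1(N')\le qN'L^{1+b}+qp\le LV_*(N).$$
Theorem 1 therefore gives $\Lambda(K)\lesssim L$.

Conversely, take $r=1$, $p=\lceil n/L\rceil$ and $\rho=p^{2s+1}$, so that $n\mathcal E_*/\sigma^2\lesssim p$. If $N+1\le pL^{-b}$, then $\rho(N+1)^{-2s}\ge pL$. Otherwise $V_1(N)\gtrsim pL$. Hence $\Lambda(K)\gtrsim L$. ∎

## Appendix C. Proofs of propositions and lemmas

### C.1 Proof of Proposition A.1

We use three known results.

1. The $k$th singular value of the embedding $\mathcal N\to L_2(\Omega)$ is $\asymp k^{-s}$ (Edmunds and Triebel, 1996).
2. For quasi-uniform points, $\mu_n\gtrsim n^{-2s}$ (Wendland, 2004, Theorem 12.3).
3. For such points, $\|f\|_{L_2}\lesssim\|f\|_n+n^{-s}\|f\|_{\mathcal N}$ (Arcangéli et al., 2007). For bounded $n$ this is trivial.

We also need that, for each $\varepsilon>0$,
$$\|f\|_n\le C_\varepsilon\|f\|_{L_2}+\varepsilon n^{-s}\|f\|_{\mathcal N}.\tag{C.1}$$
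To see this, fix $d/2<\nu'<\nu$ and let $h=n^{-1/d}$. The Matérn kernel of smoothness $\nu'$ decays exponentially, so its Gram matrix at the separated points $x_j/h$ has bounded norm. Equivalently, $\sum_jg(x_j/h)^2\lesssim\|g\|^2_{H^{\nu'}(\mathbb R^d)}$. Apply this to $g=\tilde f(h\,\cdot)$, where $\tilde f$ is the Stein extension of $f$, which is bounded on both $L_2$ and $H^\nu$. With $\mathcal F$ the Fourier transform, we obtain
$$\|f\|_n^2\lesssim\int(1+h^2\|\zeta\|^2)^{\nu'}|\mathcal F\tilde f(\zeta)|^2\,d\zeta.$$
The inequality $(1+u^2)^{\nu'}\le C_\varepsilon+\varepsilon u^{2\nu}$ now gives (C.1).

The $\mu_k$ are the nonzero eigenvalues of the form $\|f\|_n^2$ on $\mathcal N$. The min–max principle therefore gives
$$\mu_k\lesssim k^{-2s}+n^{-2s},\qquad k^{-2s}\lesssim\mu_k+n^{-2s}\lesssim\mu_k.$$
For $g\in\mathcal V$, result 2 gives $n^{-s}\|g\|_{\mathcal N}\lesssim\|g\|_n$. The norm equivalence follows from result 3 and from (C.1) with $\varepsilon$ small.

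For the last assertion, the upper bound is result 3. For the lower bound, the span of the first $n+1$ singular functions in result 1 contains a nonzero function that vanishes on the design. ∎

### C.2 Proof of Lemma B.1

We use the decomposability argument for the nuclear norm (Negahban and Wainwright, 2011), after subtracting the pure noise solution.

Write $Z=\Gamma M^0+WG^0$ as in (A.3). Put $\bar M=M^*_{\le N}$, $B=\hat M-\bar M$ and $\Delta=B-M^0$. Subtracting the two optimality conditions and pairing with $\Delta$ gives
$$\|\Delta\|_\Gamma^2=\langle M^*-\Gamma\bar M,\Delta\rangle+\langle G^0-G,WB\rangle+\langle G-G^0,WM^0\rangle.\tag{C.2}$$
The last term is nonpositive, because $\|G\|_{\rm op}\le1$ and $\langle G^0,WM^0\rangle=\|WM^0\|_*$.

Let $\Pi$ and $P$ project onto the column and row spaces of $W\bar M$. They are deterministic, have rank at most $q$, and satisfy $\|\Pi W\|_{\rm op}\le\tau$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks, so
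$$\langle G,WB\rangle\ge\|W\hat M\|_*-\|W\bar M\|_*\ge\|\Pi^\perp WBP^\perp\|_*-\|\Pi WB\|_*.$$
Since $WB=\Pi^\perp WBP^\perp+\Pi WBP^\perp+WBP$,
$$\langle G^0,WB\rangle\le\|\Pi^\perp WBP^\perp\|_*+\|\Pi WB\|_*+\langle WG^0P,BP\rangle.$$
Hence the middle term of (C.2) is at most
$$2\sqrt q\,\tau\,(\|\Delta\|_\Gamma+\|M^0\|_F)+\|WG^0P\|_{\Gamma^{-1}}(\|\Delta\|_\Gamma+\|M^0P\|_\Gamma).$$

Row by row, $\|M^*-\Gamma\bar M\|_{\Gamma^{-1}}^2$ and $\|M^*-\bar M\|_F^2$ are both at most $\sum_k(\mu_N/\mu_k)\|M_k^*\|^2\le\rho\mu_N$. Young's inequality in (C.2) now gives
$$\|\hat M-M^*\|_F^2\lesssim\rho\mu_N+q\tau^2+\|M^0\|_F^2+\|M^0P\|_\Gamma^2+\|WG^0P\|_{\Gamma^{-1}}^2.\tag{C.3}$$

Because $\langle M^0,WG^0\rangle\ge0$,
$$\|M^0\|_\Gamma^2+\|WG^0\|_{\Gamma^{-1}}^2\le\|Z\|_{\Gamma^{-1}}^2.\tag{C.4}$$
The law of $(M^0,G^0)$ is invariant under right multiplication by an orthogonal matrix. So the last two terms of (C.3) have total mean at most $(q/p)\,p\operatorname{tr}\Gamma^{-1}\lesssim qN$, by (B.1). Finally, (C.4) and the Cauchy–Schwarz inequality give
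$$\mathbb E(\|M^0\|_F^21_{\mathcal G^c})\le\sqrt3\,p\operatorname{tr}(\Gamma^{-1})\,e^{-p/4}\lesssim N.\qquad∎$$

### C.3 Proof of Lemma B.2

Fix an orthonormal eigenbasis of $W$. By counting dimensions, there is a unit vector $x$ supported on the coordinates $j+1,\dots,2j$ and orthogonal to the eigenvectors of $w_1,\dots,w_{j-1}$. Then $\|W^{-1}x\|\le1/w_j$. Fix a unit vector $v\in\mathbb R^p$ and put $M^*=axv^T\in\mathcal M$.

Let $\Pi$ project onto the eigenvectors of $w_1,\dots,w_k$, and let $P=I-vv^T$. With probability at least $1/2$,
$$\|Z\|_{\rm op}\le3\sqrt n\le3a,\qquad\|x^TZ\|\le3\sqrt p,\qquad\|\Pi ZP\|_F^2\ge kp/4.$$
Work on this event. Put $B=\hat M-M^*$ and $\ell=\|B\|_F$. We may assume $\ell\le a/2$.

First, $\xi_1\ge\|W\hat Mv\|\ge w_j\,x^T\hat Mv\ge w_ja/2$. By (A.4) and $\Gamma\succeq I$,
$$\xi_1g_1\le\langle(Z-B)v_1,(M^*+B)v_1\rangle\le3a\sqrt p+4a\ell.$$
Therefore $\|G\|_{\rm op}=g_1\le8(\sqrt p+\ell)/w_j$.

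Second, (A.4) applied to $v$ gives
$$\gamma_{j+1}a^2/4\le\|\hat Mv\|_\Gamma^2\le\|Yv\|\,\|\hat Mv\|\le6a^2.$$
Thus $\gamma_{j+1}\le24$ and $\gamma_n\lesssim(n/j)^{2s}$.

Finally, $M^*P=0$, so (A.3) gives $\Pi ZP=\Pi\Gamma BP+\Pi WGP$. Taking Frobenius norms,
$$\tfrac12\sqrt{kp}\le\gamma_n\ell+8\,\frac{w_k}{w_j}\,(\sqrt p+\ell)\sqrt{\min(k,p)}.$$
One of the two terms on the right is at least $\sqrt{kp}/4$. If it is the first, then $\ell^2\gtrsim kp(j/n)^{4s}$. If it is the second, then $\ell^2+p\gtrsim(k+p)w_j^2/w_k^2$. ∎
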